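# Structured Preconditioners in Adaptive Optimization: Optimal Regret Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie et al. (2025a) proved that every well-structured preconditioner set $\mathcal H$ admits regret $2\sqrt2\,R\,\mathcal G_T$, up to a damping term. Here $R$ is the radius of the domain and $\mathcal G_T$ is the adaptive gradient norm. We determine how far this bound can be lowered for each such $\mathcal H$. If no additive term is allowed, the optimal constant is exactly $2$. If lower-order terms are allowed, it is
$$\sqrt2-\Theta\big(1/\log^2(en)\big),$$
where $n$ is the largest possible rank of a parameter block. For $n=1$, which includes AdaGrad-Norm, diagonal AdaGrad and full-matrix AdaGrad, it is exactly $\gamma=1.3069\ldots$. Thus the leading constant $\sqrt2$ of dual averaging can be beaten for every fixed $\mathcal H$, but by no dimension-free margin. The upper bound uses a non-quadratic regularizer and a preconditioner exponent below $1/2$. The lower bounds apply to all algorithms.

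## 1 Introduction

Adaptive gradient methods learn a preconditioner from past gradients (Duchi et al., 2011; McMahan and Streeter, 2010). To save time and memory, the preconditioner is usually restricted to a structured set $\mathcal H$, such as the scalar, diagonal or one-sided Kronecker matrices. Building on Gupta et al. (2017), Xie et al. (2025a) gave a single regret bound for all sets that come from a matrix algebra.

Their bound has a simple interpretation. Gradient descent with the best fixed preconditioner in $\mathcal H$, chosen in hindsight, has regret bound $R\,\mathcal G_T$. The factor $2\sqrt2$ is therefore the price their algorithm pays for learning the preconditioner online. When a bound on the gradients is known, dual averaging lowers this factor to $\sqrt2$, at the cost of an additive term.

We study the smallest price that any algorithm can pay. It turns out to depend on the structure, and it is higher for large matrix-shaped parameters than for vectors. For matrices, an adversary can reveal the eigenbasis of the best preconditioner one direction at a time.

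| Preconditioner set | Rank $n$ | Xie et al. | Optimal, no additive term | Optimal leading constant |
|---|---|---|---|---|
| AdaGrad-Norm | $1$ | $2\sqrt2$ | $2$ | $\gamma$ |
| Diagonal AdaGrad | $1$ | $2\sqrt2$ | $2$ | $\gamma$ |
| Full-matrix AdaGrad | $1$ | $2\sqrt2$ | $2$ | $\gamma$ |
| One-sided Shampoo | $\min(d_L,d_R)$ | $2\sqrt2$ | $2$ | $\sqrt2-\Theta(1/\log^2(en))$ |

*Table 1: The constant multiplying $R\,\mathcal G_T$. The last two columns follow from Theorems 4.1 and 3.3.*

### 1.1 Main contributions

- For every well-structured $\mathcal H$ and every compact convex domain, we give an algorithm whose leading constant is strictly below $\sqrt2$ (Theorem 3.3(a)). This is less than half the constant of Xie et al.

- We prove lower bounds on the norm ball (Theorem 3.3(b)). They match exactly for $n=1$. For all $n$, they determine the gap to $\sqrt2$ up to an absolute factor.

- Without any gradient bound, damping or additive term, we improve $2\sqrt2$ to $2$ and show that $2$ is optimal for every $\mathcal H$ (Theorem 4.1). The same inequality gives leading constant $\sqrt2$ with no knowledge of the gradient scale.

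### 1.2 Notations

We write $\mathcal S_+^d$ for the positive semidefinite (PSD) matrices and $\|x\|_H^2=\langle x,Hx\rangle$. For $\mathcal H\subseteq\mathcal S_+^d$, let
$$\|x\|_{\mathcal H}=\sup_{H\in\mathcal H,\ \operatorname{Tr}H\le1}\|x\|_H,\qquad 
\mathcal G_T=\inf_{0\prec H\in\mathcal H,\ \operatorname{Tr}H\le1}\Big(\sum_{t=1}^T\|g_t\|_{H^{-1}}^2\Big)^{1/2}.$$
The domain $\mathcal X\subset\mathbb R^d$ is compact and convex, and $R>0$ satisfies $\|x\|_{\mathcal H}\le R$ on $\mathcal X$. In round $t$ the learner plays $x_t\in\mathcal X$ and receives a subgradient $g_t$ of a convex loss $L_t$ at $x_t$. The regret is
$$\operatorname{Reg}_T(x^*)=\sum_{t=1}^T\big(L_t(x_t)-L_t(x^*)\big).$$
Logarithms are natural. The letter $C$ denotes an absolute constant that may change between occurrences. Finally, $\gamma=1.3069\ldots$ is the unique positive zero of
$$h(z)=e^{z^2/2}-z\int_0^ze^{y^2/2}\,dy. \tag{1}$$

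## 2 Background: A Unified Bound with a Suboptimal Constant

Xie et al. (2025a) call $\mathcal H$ *well-structured* if $\mathcal H=\mathcal K\cap\mathcal S_+^d$ for a matrix subalgebra $\mathcal K$ containing $I$. They analyze the AdaReg algorithm of Gupta et al. (2017). It takes projected gradient steps with the preconditioner
$$\arg\min_{H\in\mathcal H}\ \Big\langle\epsilon I+\sum_{s\le t}g_sg_s^\top,H^{-1}\Big\rangle+\eta^2\operatorname{Tr}H .$$

**Theorem 2.1** (Xie et al., 2025a). *For well-structured $\mathcal H$ and $D=\max_t\|x_t-x^*\|_{\mathcal H}$, AdaReg satisfies*
$$\operatorname{Reg}_T(x^*)\le\Big(\frac{D^2}{2\eta}+\eta\Big)(\mathcal G_T+d\sqrt\epsilon).$$
*For $\eta=\sqrt2R$, this is at most $2\sqrt2R(\mathcal G_T+d\sqrt\epsilon)$.*

The constant cannot be improved by reanalyzing or retuning AdaReg.

**Example 2.2.** Let $\mathcal X=[-1,1]$ and $x^*=1$, and fix $\eta$ and $\epsilon$. With linear losses of slope $\pm1$, the step size is $\eta_t=\eta/\sqrt{\epsilon+t}$. For large $N$, consider three phases.

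1. Use slope $+1$ for $\lfloor N^{1/4}\rfloor$ rounds. The iterate reaches $-1$, and the regret changes by $o(\sqrt N)$.
2. Use $\lceil N/2\rceil$ pairs of slopes $(-1,+1)$. The iterate stays within $o(1)$ of $-1$. A pair starting in round $t$ adds $\eta_t$ to the regret, for a total of $(\eta-o(1))\sqrt N$.
3. Use slope $-1$ for $\lfloor2\sqrt N/\eta\rfloor$ rounds. Each step is at most $\eta/\sqrt N$, so this adds at least $(2/\eta-o(1))\sqrt N$.

Here $\mathcal G_T=(1+o(1))\sqrt N$, and $\eta+2/\eta\ge2\sqrt2$.

Dual averaging avoids this example. If the damping dominates the size of a single gradient, the standard analysis of the dual-averaging form of AdaGrad (Duchi et al., 2011; McMahan, 2017) gives $\sqrt2R\,\mathcal G_T$ plus a term proportional to the gradient bound. We regard this as known and use it as the benchmark. Two questions remain.

**Question 1.** Can the leading constant be lower than $\sqrt2$, and how does its optimal value depend on $\mathcal H$?

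**Question 2.** What is the optimal constant when, as in Theorem 2.1 with $\epsilon\to0$, there is no gradient bound and no additive term?

## 3 Optimal Leading Constants for Well-Structured Preconditioners

Section 3.1 introduces the parameter that governs Question 1. Section 3.2 presents the algorithm and the main theorem, and Section 3.3 gives examples.

### 3.1 The rank of a well-structured set

The algebra generated by a well-structured $\mathcal H$ is closed under transposition and contained in $\mathcal K$. Its PSD elements are therefore exactly $\mathcal H$. The structure theorem for real matrix $*$-algebras (see Murota et al., 2010) gives an orthogonal identification
$$\mathbb R^d=\bigoplus_i\mathbb F_i^{p_i\times q_i},\qquad 
\mathcal H=\big\{(X_i)_i\mapsto(A_iX_i)_i:\ A_i\text{ Hermitian PSD}\big\}. \tag{2}$$
Each $\mathbb F_i$ is the real, complex or quaternion algebra, and the inner product on a block is $\operatorname{tr}(X^*Y)$. Throughout, $\operatorname{tr}$ is the real part of the trace of a matrix over $\mathbb F_i$, while $\operatorname{Tr}$ is the trace of an operator on $\mathbb R^d$. The matrix inequalities we use hold over $\mathbb F_i$ because they hold for these real operators. In all the standard examples, $\mathbb F_i=\mathbb R$.

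**Definition 3.1.** The *rank* of $\mathcal H$ is $n(\mathcal H)=\max_i\min(p_i,q_i)$.

Put $m_i=q_i\dim_{\mathbb R}\mathbb F_i$, so that an operator in (2) has trace $\sum_im_i\operatorname{tr}A_i$. Let $G_{t,i}$ be the blocks of $g_t$. Let $V_t\in\mathcal H$ have blocks $(m_i^{-1}\sum_{s\le t}G_{s,i}G_{s,i}^*)^{1/2}$. Then
$$\langle g_t,Ag_t\rangle=\operatorname{Tr}\big(A(V_t^2-V_{t-1}^2)\big)\qquad\text{for all }A\in\mathcal H. \tag{3}$$
The definitions and the Cauchy–Schwarz inequality give
$$\|x\|_{\mathcal H}=\max_i\frac{\|X_i\|_{\rm op}}{\sqrt{m_i}},\qquad 
\mathcal G_T=\operatorname{Tr}V_T=\sum_i\sqrt{m_i}\,\operatorname{tr}\Big[\Big(\sum_{t\le T}G_{t,i}G_{t,i}^*\Big)^{1/2}\Big]. \tag{4}$$

**Definition 3.2.** The *optimal leading constant* $c(\mathcal H)$ is the infimum of all $c$ for which some algorithm on the ball $\{\|x\|_{\mathcal H}\le1\}$ guarantees
$$\operatorname{Reg}_T(x^*)\le c\,\mathcal G_T+o(\sqrt T)$$
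for all $T$, all $x^*$ in the ball and all linear losses with $\|g_t\|_2\le1$. The algorithm is not told $T$. The remainder may depend on $\mathcal H$ and the algorithm, but not on the losses.

Randomization does not change this quantity, since for linear losses a random iterate can be replaced by its mean.

### 3.2 Algorithm and main theorem

We use follow-the-regularized-leader (FTRL):
$$x_t\in\arg\min_{x\in\mathcal X}\ \Big\langle\sum_{s<t}g_s,x\Big\rangle+\Psi_{t-1}(x). \tag{5}$$
Suppose $\|g_t\|_2\le b$. Given an exponent $\alpha\in(0,1]$ and a scalar profile $f$, define on each block, with the index $i$ suppressed,
$$M_t=b^2I+\sum_{s\le t}G_sG_s^*,\qquad u_t=\big(\operatorname{tr}M_t^{(1+\alpha)/2}\big)^{1/(1+\alpha)},\qquad H_t=u_t^\alpha M_t^{(1-\alpha)/2}.$$
The regularizer is
$$\psi_t(X)=u_t\,f\big(\|X\|_{H_t}^2/u_t\big),\qquad 
\Psi_t(x)=\sum_iR\sqrt{m_i}\;\psi_{t,i}\Big(\frac{X_i}{R\sqrt{m_i}}\Big). \tag{6}$$
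The parameters depend only on $n=n(\mathcal H)$.

- **If $n\ge2$,** take $\alpha=10^{-4}/\log^2(en)$ and $f(z)=(1+z-\alpha z^2/12)/\sqrt2$.
- **If $n=1$,** take $\alpha=1$ and $f(z)=r(\sqrt z)$. Here $r$ solves $rr''=1$ with $r(0)=\gamma e^{-\gamma^2/2}$ and $r'(0)=0$.

In both cases (5) is a convex problem. The algorithm stores the same second-moment statistics as AdaReg, together with the sum of the gradients.

**Theorem 3.3.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\mathcal H$ be well-structured with rank $n$. Put $\bar c(1)=\gamma$, and $\bar c(n)=\sqrt2-c_1/\log^2(en)$ for $n\ge2$.*

*(a) For convex losses with $\|g_t\|_2\le b$, the algorithm (5)–(6) satisfies, for all $T\ge1$ and $x^*\in\mathcal X$,*
$$\operatorname{Reg}_T(x^*)\le\bar c(n)\,R\,\mathcal G_T+C\,R\,b\,d\log(1+T).$$

*(b) The optimal leading constant satisfies*
$$c(\mathcal H)\ge\max\Big\{\gamma,\ \sqrt2-\frac{c_2}{\log^2(en)}\Big\}.$$

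*In particular, $\sqrt2-c(\mathcal H)=\Theta(1/\log^2(en))$, and $c(\mathcal H)=\gamma$ when $n=1$.*

Part (a) is proved in Appendix A and part (b) in Appendix B. We have not optimized $c_1$ and $c_2$. Our $c_1$ is very small, so for $n\ge2$ the theorem identifies the order of the possible gain over $\sqrt2$ and does not give a practically significant one.

**Idea of the upper bound.** At $\alpha=0$, the regularizer for $n\ge2$ reduces to that of dual averaging. For $\alpha>0$, the factor $u_t^\alpha$ makes the preconditioner grow in every direction whenever it grows in one. This extra growth pays for the negative quartic term in (6), which lowers the final bound by a fraction of order $\alpha$. Changing the exponent costs a fraction $O(\alpha^2\log^2(en))$, because its first-order effects on the two terms of the regret cancel. Balancing gain and cost gives our choice of $\alpha$.

**Idea of the lower bound.** The adversary applies isotropic noise to a single column, inside an active subspace. It then removes the direction of that column's sum from the subspace and moves to a new column. The column sums are orthogonal, so one comparator of operator norm $1$ profits from all of them.

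The spectrum of $V_T$ in this construction is deterministic. Hence the bound $\sqrt2-c_2/\log^2(en)$ holds even if the learner is told $T$ and all eigenvalues of $V_T$. A learner who is also told the eigenvectors can achieve constant $1$ with a fixed preconditioner.

### 3.3 Examples

**Example 3.4** (AdaGrad variants). AdaGrad-Norm has one $1\times d$ block. Diagonal AdaGrad has $d$ blocks of size $1\times1$. Full-matrix AdaGrad has one $d\times1$ block. Each has rank one, as does every layerwise combination of them, so $c(\mathcal H)=\gamma$.

**Example 3.5** (One-sided Shampoo). There is one $d_L\times d_R$ block, so $n=\min(d_L,d_R)$. If $\|X\|_{\rm op}\le\rho$ on the domain, the leading term in Theorem 3.3(a) is
$$\bar c(n)\,\rho\,\operatorname{tr}\Big[\Big(\sum_tG_tG_t^\top\Big)^{1/2}\Big].$$
By part (b), $\sqrt2$ is the smallest leading constant that is valid for all matrix sizes.

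## 4 The Optimal Constant without a Gradient Bound

We now answer Question 2. Consider (5) with the undamped quadratic regularizer
$$\Psi_t(x)=\|x\|_{V_t}^2/(2\eta), \tag{7}$$
breaking ties arbitrarily. The difficulty is that $V_{t-1}$ may be tiny, or zero, in the direction of $g_t$. We measure this effect by
$$J_T=\sum_{t=1}^T\|V_t^\dagger g_t\|_{V_t-V_{t-1}}^2,$$
where $\dagger$ denotes the pseudoinverse. We also define the size of a single gradient by
$$\Gamma_T=\inf\{\operatorname{Tr}A:\ A\in\mathcal H,\ V_t^2-V_{t-1}^2\preceq A^2\text{ for all }t\le T\}.$$
Taking $A$ proportional to $I$ shows that $\Gamma_T\le d\max_t\|g_t\|_{\mathcal H}$.

**Theorem 4.1.** *Let $\mathcal H$ be well-structured and $0<\eta\le R$. For arbitrary convex losses and all $x^*\in\mathcal X$, FTRL with (7) satisfies*
$$\operatorname{Reg}_T(x^*)\le\frac{\|x^*\|_{V_T}^2}{2\eta}+\eta\,\mathcal G_T+\frac{R^2}{2\eta}J_T,\qquad J_T\le\min\{\mathcal G_T,4\Gamma_T\}. \tag{8}$$
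*In particular,*
$$\begin{aligned}
\eta=R:&\qquad\operatorname{Reg}_T(x^*)\le\tfrac32R\,\mathcal G_T+\tfrac12RJ_T\le2R\,\mathcal G_T,\\
\eta=R/\sqrt2:&\qquad\operatorname{Reg}_T(x^*)\le\sqrt2R\,\mathcal G_T+2\sqrt2R\,\Gamma_T.
\end{aligned}$$
*For every well-structured $\mathcal H$ and every $c<2$, no algorithm on the ball of radius $R$ has regret at most $cR\,\mathcal G_T$ on all loss sequences.*

The proof is in Appendix C. In Theorem 2.1, the maximum over the iterates multiplies $\mathcal G_T$. In (8), the corresponding factor $R^2$ multiplies only $J_T$, which stays bounded when the gradients do.

**Remark 4.2.** By translation, the ball containing $\mathcal X$ may have any center. If $\mathcal X$ has diameter $D$, we can always take $R\le D$, and we can take $R=D/2$ if $\mathcal X$ is centrally symmetric. So the leading term in Theorem 3.3(a) is also below the diameter form $\sqrt2D\,\mathcal G_T$ of Theorem 2.1. The bound $2R\,\mathcal G_T$ improves on that form whenever $R<D/\sqrt2$.

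## 5 Related Work

**Structured preconditioners.** Comparing against the best preconditioner in hindsight goes back to McMahan and Streeter (2010) and Duchi et al. (2011). One-sided Shampoo was analyzed by Xie et al. (2025a) and An et al. (2025), and accelerated by Xie et al. (2025b). Jiang et al. (2026) obtain bounds of the same order on the operator-norm ball by smoothing the nuclear norm, assuming a known gradient bound. As we understand their framework, $\sqrt2$ is the best leading constant within it. Kovalev (2026) removes the gradient bound from their projection-free method and accelerates it, with regret stated up to constants. We are not aware of an earlier leading constant below $\sqrt2$ for general $\mathcal H$, or of a lower bound approaching $\sqrt2$ that holds for all algorithms.

**Sharp constants in the scalar case.** The number $\gamma$ is the constant of Davis (1976) for stopped Brownian motion. Harvey et al. (2020) showed that it governs anytime regret with two experts. Our rank-one regularizer is a conjugate form of their potential, and our lower bound of $\gamma$ follows their stopping-time argument. The constant $2$ is the sharp one in Osękowski's (2005) first-moment inequality between a martingale and its square function. Theorem 4.1 is a pathwise matrix counterpart of that inequality.

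**Techniques.** Scale-free FTRL with scalar step sizes is due to Orabona and Pál (2018). Cutkosky (2020) uses radial regularizers in increasing norms for parameter-free learning. The optimization over sequences in our matrix lower bound is a finite version of an inequality of Copson (1928). Gaps of order $1/\log^2n$ are classical for finite inequalities of this kind (de Bruijn, 1963).

## 6 Conclusion and Future Works

For every well-structured preconditioner set, the constant $2\sqrt2$ of Xie et al. can be replaced by $2$, which is optimal. Allowing lower-order terms reduces it to $\sqrt2-\Theta(1/\log^2(en))$, and to exactly $\gamma$ in rank one. The exact leading constant for fixed $n\ge2$ remains open, as does the asymptotic coefficient of $1/\log^2n$. It would also be useful to attain these constants with closed-form updates.

## A Proof for the Upper Bound

### A.1 The FTRL inequality

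Write $B_\Psi(y,x)=\Psi(y)-\Psi(x)-\langle\nabla\Psi(x),y-x\rangle$. The following lemma is standard.

**Lemma A.1.** *Suppose the $\Psi_t$ are convex and differentiable on $\mathcal X$, and $\Psi_0\ge0$. Then (5) satisfies $\operatorname{Reg}_T(x^*)\le\Psi_T(x^*)+\sum_{t\le T}e_t$, where*
$$e_t=\langle g_t,x_t-x_{t+1}\rangle-B_{\Psi_{t-1}}(x_{t+1},x_t)-(\Psi_t-\Psi_{t-1})(x_{t+1}).$$

*Proof.* Let $\Phi_t=\min_{x\in\mathcal X}\{\langle\sum_{s\le t}g_s,x\rangle+\Psi_t(x)\}$. First-order optimality of $x_t$ gives
$$\Phi_t\ge\Phi_{t-1}+B_{\Psi_{t-1}}(x_{t+1},x_t)+\langle g_t,x_{t+1}\rangle+(\Psi_t-\Psi_{t-1})(x_{t+1}).$$
Equivalently, $\langle g_t,x_t\rangle\le\Phi_t-\Phi_{t-1}+e_t$. Sum over $t$, use $\Phi_0\ge0$, and bound $\Phi_T$ by the value at $x^*$. Convexity of the losses finishes the proof. ∎

### A.2 One step on one block

By homogeneity, assume $b=1$. Fix a $p\times q$ block, put $k=\min(p,q)\le n$, and let $\mathbb B=\{X:\|X\|_{\rm op}\le1\}$.

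Let $w_1\ge\dots\ge w_p>0$ be the eigenvalues of $M_t^{1/2}/u_t$, so that $\sum_jw_j^{1+\alpha}=1$. For $X\in\mathbb B$ we have $0\preceq XX^*\preceq I$ and $\operatorname{tr}XX^*\le k$. Hence
$$z_t(X):=\frac{\|X\|_{H_t}^2}{u_t}\le\sum_{j\le k}w_j^{1-\alpha}\le n^{2\alpha/(1+\alpha)}=:\bar z, \tag{9}$$
where the last inequality is Hölder's. We have $\bar z=1$ when $n=1$, and $\bar z\le2$ when $n\ge2$.

**Lemma A.2.** *On $[0,\bar z]$, both profiles are smooth, positive, increasing and concave. The function $\nu(z)=1/(2f'(z)+4zf''(z))$ is positive, bounded by $C$ and $C$-Lipschitz. Moreover,*
$$f(z)-(1-\alpha)zf'(z)\ge\nu(z). \tag{10}$$

*Proof.* For $n\ge2$, we have $1/\nu=\sqrt2(1-\alpha z/2)$ and
$$f-(1-\alpha)zf'=\frac{1+\alpha z+(1-2\alpha)\alpha z^2/12}{\sqrt2}\ge\frac{1+\alpha z}{\sqrt2}.$$
Since $\alpha z\le1$, we have $(1+\alpha z)(1-\alpha z/2)\ge1$, which gives (10). The other claims are immediate.

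For $n=1$, the function $r$ has the parametrization
$$x=r(0)\int_0^se^{y^2/2}dy,\qquad r(x)=r(0)e^{s^2/2}.$$
Indeed, these formulas give $r'(x)=s$ and $r''=1/r$. By (1), $s=\gamma$ corresponds to $x=1$, so $r(1)=\gamma$.

The function $r$ is even and analytic, so $f$ is smooth. On $[0,1]$, $r''$ is positive and decreasing, so $f'(x^2)=r'(x)/(2x)$ is positive and decreasing. Finally, $2f'+4zf''=r''(\sqrt z)$. Thus $\nu=f$, and (10) holds with equality. ∎

Concavity of $f$ and Cauchy–Schwarz give, for $X\in\mathbb B$ and $z=z_t(X)$,
$$\nabla^2\psi_t(X)[Z,Z]=2f'(z)\|Z\|_{H_t}^2+\frac{4f''(z)}{u_t}\langle X,H_tZ\rangle^2\ge\frac{\|Z\|_{H_t}^2}{\nu(z)}. \tag{11}$$
In particular, $\psi_t$ is convex on $\mathbb B$.

**Lemma A.3.** *Let $\omega_t=\|G_t\|^2_{M_{t-1}^{-1}}$. For all $X,Y\in\mathbb B$,*
$$\langle G_t,X-Y\rangle-B_{\psi_{t-1}}(Y,X)-(\psi_t-\psi_{t-1})(Y)\le C\omega_t.$$

*Proof.* Write $M,H,u$ for the quantities at time $t-1$. Put $G=G_t$, $\omega=\omega_t\le1$, $z=z_{t-1}(Y)$, and
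$$s=\frac{\|G\|_{H^{-1}}}{\sqrt u},\qquad\delta=\frac{\|X-Y\|_H}{\sqrt u},\qquad\beta=\frac{us^2}{2}.$$
Since $u\ge\|M^{1/2}\|_{\rm op}$, we have $uH\succeq M$ and $H\succeq M^{1/2}$. Therefore
$$s\le\sqrt\omega,\qquad 2\beta\le\langle G,M^{-1/2}G\rangle\le\|G\|_{\rm F}\sqrt\omega\le\sqrt\omega. \tag{12}$$

*Step 1: stability.* We claim that
$$\langle G,X-Y\rangle-B_{\psi_{t-1}}(Y,X)\le\beta\,(\nu(z)+Cs). \tag{13}$$
The inner product is at most $us\delta$. If $\delta>2s\max\nu$, then (11) makes the left side of (13) nonpositive.

Otherwise $\delta\le Cs$. On the segment from $X$ to $Y$, the function $z_{t-1}$ differs from $z$ by at most $2\sqrt{\bar z}\,\delta$. So $\nu(z_{t-1}(\cdot))\le\nu(z)+Cs$ there. By (11), the left side of (13) is at most
$$us\delta-\frac{u\delta^2}{2(\nu(z)+Cs)}\le\beta\,(\nu(z)+Cs).$$

*Step 2: growth of $u$.* Regard $u$ and $H$ as functions of $M$. Then $\nabla u(M)=\frac12H(M)^{-1}$. The map $M\mapsto H(M)$ is homogeneous of degree $1/2$, and it is operator monotone by the Löwner–Heinz theorem. Since $GG^*\preceq\omega M$, for $\theta\in[0,1]$ we get
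$$H(M)\preceq H(M+\theta GG^*)\preceq\sqrt{1+\omega}\,H(M).$$
Integrating the derivative of $u$ along this segment gives
$$(1-\omega)\beta\le u_t-u\le\beta. \tag{14}$$

*Step 3: growth of the regularizer.* Since $M_t^{(1-\alpha)/2}\succeq M^{(1-\alpha)/2}$ and $f$ is increasing,
$$\psi_t(Y)\ge u_tf\big((u_t/u)^{\alpha-1}z\big).$$
For $\rho\ge1$, put $\zeta=\rho^{\alpha-1}z$, so that $0\le z-\zeta\le\bar z(\rho-1)$. By (10),
$$\frac{d}{d\rho}\big[\rho f(\rho^{\alpha-1}z)\big]=f(\zeta)-(1-\alpha)\zeta f'(\zeta)\ge\nu(\zeta)\ge\nu(z)-C(\rho-1).$$
Integrate from $1$ to $u_t/u$, multiply by $u$, and use (14):
$$(\psi_t-\psi_{t-1})(Y)\ge(1-\omega)\beta\,\nu(z)-C\beta s^2.$$

Subtracting this from (13) leaves at most $C\beta(s+\omega+s^2)$. By (12), this is at most $C\omega$. ∎

### A.3 The final value of the regularizer

**Lemma A.4.** *For all $X\in\mathbb B$, we have $\psi_T(X)\le\bar c(n)\operatorname{tr}M_T^{1/2}$, with $c_1=10^{-6}/\sqrt2$.*

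*Proof.* If $n=1$, then $\psi_T(X)\le u_Tf(1)=\gamma(\operatorname{tr}M_T)^{1/2}\le\gamma\operatorname{tr}M_T^{1/2}$.

Let $n\ge2$ and $\ell=\log(en)$. With the eigenvalues $w_j\le1$ at time $T$, put
$$W=\sum_jw_j\ge1,\qquad\tau=\sum_{j\le k}w_j^{1-\alpha},\qquad\xi=\sum_{j>k}w_j.$$
Then $\operatorname{tr}M_T^{1/2}=u_TW$, and $\psi_T(X)\le u_Tf(\tau)$ by (9). It remains to bound $f(\tau)/W$.

Using $\sum_jw_j^{1+\alpha}=1$, and $w_j^{1+\alpha}\le w_j$ for $j>k$, we obtain
$$1+\tau\le2W-\xi+E,\qquad E=\sum_{j\le k}w_j^{1+\alpha}(w_j^{-\alpha}-1)^2.$$
If $w_j\ge e^{-4\ell}$, then $w_j^{-\alpha}-1\le8\alpha\ell$. These terms contribute at most $64\alpha^2\ell^2$ to $E$. Each remaining term satisfies
$$w_j^{1-\alpha}(1-w_j^\alpha)^2\le\alpha^2w_j^{3/4}\log^2w_j\le3\alpha^2w_j^{1/4}\le3\alpha^2/n,$$
because $w^{1/2}\log^2w\le16/e^2$ on $(0,1]$. Thus $E\le67\alpha^2\ell^2$.

Next, $\tau\ge W-\xi$, so either $\xi\ge W/2$ or $\tau\ge W/2$. As $W\ge1$, both cases give $\xi+\alpha\tau^2/12\ge\alpha W/48$. Consequently,
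$$\sqrt2f(\tau)=1+\tau-\frac{\alpha\tau^2}{12}\le W\Big(2-\frac\alpha{48}+67\alpha^2\ell^2\Big)\le W\Big(2-\frac\alpha{100}\Big),$$
where the last step uses $\alpha\ell^2=10^{-4}$. ∎

### A.4 Proof of Theorem 3.3(a)

Consider one block. The eigenvalues of $M_{t-1}^{-1/2}G_tG_t^*M_{t-1}^{-1/2}$ lie in $[0,1]$ and sum to $\omega_t$. Since $y\le2\log(1+y)$ on $[0,1]$,
$$\sum_{t\le T}\omega_t\le2\sum_{t\le T}(\operatorname{tr}\log M_t-\operatorname{tr}\log M_{t-1})\le2p\log(1+T).$$
Also, $\operatorname{tr}M_T^{1/2}\le\operatorname{tr}[(\sum_tG_tG_t^*)^{1/2}]+p$.

By (4), the rescaled blocks $X_i/(R\sqrt{m_i})$ of any point of $\mathcal X$ lie in $\mathbb B$. The quantity $e_t$ in Lemma A.1 is a sum over blocks, whether or not $\mathcal X$ is a product set. Lemmas A.1, A.3 and A.4 therefore give
$$\operatorname{Reg}_T(x^*)\le\sum_iR\sqrt{m_i}\Big(\bar c(n)\operatorname{tr}\Big[\Big(\sum_tG_{t,i}G_{t,i}^*\Big)^{1/2}\Big]+Cp_i\log(1+T)\Big).$$
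Now apply (4) and $\sum_i\sqrt{m_i}\,p_i\le d$. Restoring the scale $b$ completes the proof. ∎

## B Proof for the Lower Bounds

We use real gradients supported on one block. By (4), the radius of that block and $\mathcal G_T$ carry the same factor $\sqrt{m_i}$. Dividing by it, we may take the domain to be $\{\|X\|_{\rm op}\le1\}$ and $\mathcal G_T=\operatorname{tr}[(\sum_tG_tG_t^*)^{1/2}]$.

If the gradients are supported on a single entry, this becomes the *scalar game* on $[-1,1]$, with $\mathcal G_T=(\sum_tg_t^2)^{1/2}$.

### B.1 An adversary with shrinking subspaces

**Lemma B.1.** *Let $n=n(\mathcal H)$. For all $1\ge v_1\ge\dots\ge v_{n+1}=0$ with $v_1>0$,*
$$c(\mathcal H)\ge\frac{\sum_{k=1}^n\frac{k}{\sqrt{k+2}}\sqrt{v_k^2-v_{k+1}^2}}{\sum_{k=1}^nv_k}. \tag{15}$$

*Proof.* Work in an $n\times n$ corner of a block with $\min(p_i,q_i)=n$. Let $a_k=(v_k^2-v_{k+1}^2)^{1/2}$, fix an integer $N$, and set $U_n=\mathbb R^n$. For $k=n,n-1,\dots,1$, do the following.

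1. Choose an orthonormal basis of the $k$-dimensional space $U_k$.
2. For each basis vector $y$, play $N$ gradients whose $k$th column is $\pm a_ky$ and whose other columns vanish. All signs are independent and uniform.
3. Let $s_k\in U_k$ be the sum of these columns. Choose a $(k-1)$-dimensional subspace $U_{k-1}\subset U_k$ orthogonal to $s_k$.

There are $T=Nn(n+1)/2$ rounds, and every gradient has Euclidean norm at most $1$. If $\Pi_k$ is the projection onto $U_k$, then
$$\sum_tG_tG_t^*=N\sum_ka_k^2\Pi_k.$$
The subspaces are nested, so this matrix has eigenvalues $N\sum_{k\ge j}a_k^2=Nv_j^2$ for $j\le n$. Thus $\mathcal G_T=\sqrt N\sum_jv_j$ for every outcome of the signs.

Each sign is independent of the current iterate and direction, so the learner's expected loss is zero. The vectors $s_k$ are mutually orthogonal. Hence the matrix with columns $-s_k/\|s_k\|_2$, or $0$ when $s_k=0$, has operator norm at most $1$. The expected regret against it is $\sum_k\mathbb E\|s_k\|_2$.

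We have $\|s_k\|_2=a_k\|Z\|_2$, where $Z$ has $k$ independent coordinates, each a sum of $N$ signs. Its moments satisfy $\mathbb E\|Z\|_2^2=kN$ and $\mathbb E\|Z\|_2^4\le k(k+2)N^2$. By Hölder's inequality,
$$\mathbb E\|Z\|_2\ge\frac{(\mathbb E\|Z\|_2^2)^{3/2}}{(\mathbb E\|Z\|_2^4)^{1/2}}\ge\frac{k\sqrt N}{\sqrt{k+2}}.$$
Some outcome has regret at least the expectation. Letting $N\to\infty$ removes the $o(\sqrt T)$ term in Definition 3.2. ∎

### B.2 Choosing the spectrum

Let $\Lambda=\log(n+1)$ and $\theta=\pi/(\Lambda+2)$. We show that
$$c(\mathcal H)\ge\sqrt2\,(1-51\theta^2). \tag{16}$$
Since $\Lambda+2\ge\log(en)$, this gives the second bound in Theorem 3.3(b) with $c_2=720$. For $\Lambda<4$ the right side of (16) is negative, so assume $\Lambda\ge4$.

Define
$$\varphi(s)=\sin^2(\theta(s+2))\quad(0\le s\le\Lambda),\qquad v(x)=\frac{\varphi(\log x)}{x}\quad(1\le x\le n+1).$$
For $s<\Lambda$,
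$$\varphi'/\varphi=2\theta\cot(\theta(s+2))\le2/(s+2)\le1.$$
Hence $v$ is nonincreasing. Also $v(n+1)=0$, so Lemma B.1 applies with $v_k=v(k)$. Put
$$I=\int_0^\Lambda\varphi(s)\,ds\ge\frac{\Lambda+2}{2}-2\ge\frac\Lambda4.$$

*The denominator of (15).* By monotonicity,
$$\sum_{k\le n}v_k\le v(1)+\int_1^{n+1}v(x)\,dx\le4\theta^2+I.$$

*The numerator of (15).* Let $\chi=\sqrt{\varphi(\varphi-\varphi')}$, so that $-(v^2)'(x)=2\chi(\log x)^2/x^3$. By Jensen's inequality,
$$\sqrt{v_k^2-v_{k+1}^2}\ge\sqrt2\int_k^{k+1}\chi(\log x)\,x^{-3/2}dx.$$
For $x\in[k,k+1]$ we have $k^2/(k+2)\ge x-3$, and hence $k/\sqrt{k+2}\ge\sqrt x\,(1-3/x)$. The numerator is therefore at least
$$\sqrt2\int_0^\Lambda(1-3e^{-s})\chi(s)\,ds.$$

We use $\sqrt{1-y}\ge1-y/2-y^2/2$, valid for all $y\le1$. Together with $\varphi'^2/\varphi\le4\theta^2$ and $\varphi(\Lambda)=0$, it gives
$$\int_0^\Lambda\chi\ge\int_0^\Lambda\Big(\varphi-\frac{\varphi'}2-\frac{\varphi'^2}{2\varphi}\Big)\ge I-2\theta^2\Lambda.$$
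In the other direction,
$$\chi\le\varphi+|\varphi'|/2\le\theta^2\big((s+2)^2+(s+2)\big),$$
so $\int_0^\Lambda e^{-s}\chi\le13\theta^2$.

Substituting these estimates into (15) yields
$$c(\mathcal H)\ge\sqrt2\,\frac{I-\theta^2(2\Lambda+39)}{I+4\theta^2}\ge\sqrt2\Big(1-\theta^2\,\frac{2\Lambda+43}{I}\Big)\ge\sqrt2\,(1-51\theta^2).\qquad∎$$

### B.3 The lower bound $\gamma$

Suppose $c(\mathcal H)<\gamma$. Then there are $0<c'<c''<\gamma$, a constant $K$, and an algorithm for the scalar game whose regret on sign sequences is at most $c'\sqrt t+K$ at every time $t$.

Feed this algorithm independent uniform signs, with partial sums $S_t$. Its cumulative loss is a martingale. So every bounded stopping time $\sigma$ satisfies
$$\mathbb E|S_\sigma|\le c'\,\mathbb E\sqrt\sigma+K. \tag{17}$$
Choose $t_0\ge1$ so large that $z_0:=c''+t_0^{-1/2}<\gamma$ and $(c''-c')\sqrt{t_0}>K$. Let
$$\tau=\min\{t:|S_t|\ge c''\sqrt{t+t_0}\}.$$

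We first show that $\mathbb E\sqrt\tau<\infty$. The function $h$ in (1) is even, decreases on $[0,\infty)$, and satisfies $h-zh'+h''=0$. Thus $F(s,t)=\sqrt t\,h(s/\sqrt t)$ satisfies $\partial_tF+\frac12\partial_s^2F=0$. By Taylor's theorem, uniformly for $t\ge1$ and $|s|\le\gamma\sqrt t$,
$$\tfrac12\big[F(s+1,t+1)+F(s-1,t+1)\big]-F(s,t)=O(t^{-3/2}).$$
These errors are summable. Up to and including time $\tau$, we have $|S_t|\le z_0\sqrt{t+t_0}$. Hence, for every $N$,
$$h(z_0)\,\mathbb E\sqrt{(\tau\wedge N)+t_0}\le\mathbb E\,F\big(S_{\tau\wedge N},(\tau\wedge N)+t_0\big)\le\sqrt{t_0}+C.$$
Since $h(z_0)>0$, it follows that $\mathbb E\sqrt\tau<\infty$.

Now apply (17) to $\tau\wedge N$ and use Fatou's lemma:
$$c''\,\mathbb E\sqrt{\tau+t_0}\le c'\,\mathbb E\sqrt\tau+K.$$
This implies $(c''-c')\sqrt{t_0}\le K$, a contradiction. The proof of Theorem 3.3(b) is complete. ∎

## C Proof for the Scale-Free Bound

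### C.1 Trace identities

Fix $t$ and write $V=V_t$, $\Delta=V_t-V_{t-1}$ and $g=g_t$. Operator monotonicity of the square root gives $0\preceq\Delta\preceq V$. Both $g$ and the range of $\Delta$ lie in the range of $V$. By (2), the matrices $V^\dagger$, $\Delta V^\dagger\Delta$ and $V^\dagger\Delta V^\dagger$ belong to $\mathcal H$. Put
$$y=V^\dagger g,\qquad j_t=\|y\|_\Delta^2,\qquad k_t=\operatorname{Tr}(\Delta V^\dagger\Delta).$$
Since $V_t^2-V_{t-1}^2=V\Delta+\Delta V-\Delta^2$, identity (3) gives
$$\|g\|_{V^\dagger}^2=2\operatorname{Tr}\Delta-k_t,\qquad j_t=2k_t-\operatorname{Tr}(\Delta V^\dagger\Delta V^\dagger\Delta). \tag{18}$$
Let $P=(V^\dagger)^{1/2}\Delta(V^\dagger)^{1/2}$, so that $0\preceq P\preceq I$. Then
$$\operatorname{Tr}\Delta=\operatorname{Tr}(VP),\qquad k_t=\operatorname{Tr}(VP^2),\qquad j_t=\operatorname{Tr}\big(V(2P^2-P^3)\big).$$
For $\lambda\in[0,1]$ we have $\lambda^2\le2\lambda^2-\lambda^3\le\min\{2\lambda^2,\lambda\}$. Hence
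$$k_t\le j_t\le\min\{2k_t,\operatorname{Tr}\Delta\}. \tag{19}$$

### C.2 The regret inequality

Write $x=x_t$ and $\delta=x_{t+1}-x_t$. For the regularizer (7), the error term in Lemma A.1 is
$$e_t=-\langle g,\delta\rangle-\frac{\|\delta\|_{V-\Delta}^2+\|x+\delta\|_\Delta^2}{2\eta}
=-\Big\langle g+\frac{\Delta x}\eta,\delta\Big\rangle-\frac{\|\delta\|_V^2}{2\eta}-\frac{\|x\|_\Delta^2}{2\eta}.$$
The vector $g+\Delta x/\eta$ lies in the range of $V$. Maximizing over $\delta$ gives
$$e_t\le\frac\eta2\|g\|_{V^\dagger}^2+\frac{\|x\|^2_{\Delta V^\dagger\Delta}}{2\eta}+\Big(\langle y,\Delta x\rangle-\frac{\|x\|_\Delta^2}{2\eta}\Big).$$
The term in parentheses is at most $\eta j_t/2$. Since $\Delta V^\dagger\Delta\in\mathcal H$, we have $\|x\|^2_{\Delta V^\dagger\Delta}\le R^2k_t$. Using (18), then (19) and $\eta\le R$,
$$e_t\le\eta\operatorname{Tr}\Delta+\frac{R^2-\eta^2}{2\eta}k_t+\frac\eta2j_t\le\eta\operatorname{Tr}\Delta+\frac{R^2}{2\eta}j_t.$$
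Summing over $t$ and applying Lemma A.1 proves the first inequality in (8).

### C.3 Bounds on $J_T$

Inequality (19) immediately gives $J_T\le\operatorname{Tr}V_T=\mathcal G_T$.

For the second bound, let $A$ be feasible in the definition of $\Gamma_T$. For $\epsilon>0$, put $Q_t=V_t^2+A^2+\epsilon I$. Then $V_t^2+\epsilon I\preceq Q_{t-1}$, and $g_t$ lies in the range of $V_t$. Using (3) and concavity of $Q\mapsto\operatorname{Tr}Q^{1/2}$,
$$\|g_t\|_{V_t^\dagger}^2\ge\langle g_t,Q_{t-1}^{-1/2}g_t\rangle=\operatorname{Tr}\big(Q_{t-1}^{-1/2}(Q_t-Q_{t-1})\big)\ge2\operatorname{Tr}Q_t^{1/2}-2\operatorname{Tr}Q_{t-1}^{1/2}.$$
Sum over $t$ and let $\epsilon\to0$ to get
$$\sum_t\|g_t\|^2_{V_t^\dagger}\ge2\operatorname{Tr}V_T-2\operatorname{Tr}A.$$
By (18), $\sum_tk_t\le2\operatorname{Tr}A$. By (19), $J_T\le4\Gamma_T$.

The two special cases in Theorem 4.1 now follow from $\|x^*\|_{V_T}^2\le R^2\mathcal G_T$.

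### C.4 Optimality of the constant 2

By the reduction at the start of Appendix B, it suffices to consider the scalar game. Suppose an algorithm always has regret at most $c(\sum_tg_t^2)^{1/2}$, and fix $\epsilon>0$.

On the constant gradient sequence $-1$, we have $\sum_{s\le t}(1-x_s)\le c\sqrt t$ for all $t$. So $x_t>1-\epsilon$ in some round $t$. Replace the gradient of that round by $K>0$. The regret against $-1$ is then at least $(2-\epsilon)K-2t$, which gives
$$(2-\epsilon)K-2t\le c\sqrt{t+K^2}.$$
Letting $K\to\infty$ and then $\epsilon\to0$ yields $c\ge2$. This completes the proof of Theorem 4.1. ∎
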